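# A Computational Theory of Fair-PAC Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair-PAC learner must find one classifier that nearly minimizes the *malfare*, a power mean of the risks of several groups. Cousins (2021) introduced this model, gave a polynomial-time learner for classes small enough to enumerate, and asked when efficient PAC learning implies efficient fair-PAC learning. We answer this question for binary classification. Assuming the circuit form of FPT ≠ W[1], a class is efficiently fair-PAC learnable *if and only if* it is efficiently PAC learnable and its growth function is polynomial. Enumeration therefore succeeds whenever any algorithm does. The lower bound holds for improper learners and for every class of superpolynomial growth, however slowly its VC dimension increases. The underlying reduction is unconditional and nearly preserves the exponent of exhaustive search.

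We also treat a fixed number $g$ of groups. For proper learners, we construct a class with polynomial-time risk minimization on which it is NP-hard to beat the approximation ratio obtained by ignoring fairness, even for $g=2$. In contrast, every efficient agnostic learner yields an efficient improper fair learner with deterministic output.

## 1 Introduction

A classifier with low error on a population may still serve some groups within it badly. Welfare-centric machine learning responds by changing the objective. Each group has its own risk, and the learner minimizes an aggregate that can emphasize the groups that are worst off. Cousins (2021) calls this aggregate *malfare*, and derives from axioms of cardinal welfare that it must be a power mean of order $p\ge1$. A class is *fair-PAC (FPAC) learnable* if every such objective can be approximately minimized over it from samples.

The central question is whether fairness makes learning harder. For classification, Cousins shows that fairness does not change which classes are learnable, provided that computation is ignored. For agnostic learning in polynomial time, that work gives two sufficient conditions. One is convexity, which the 0-1 loss lacks. The other is that the class be small enough to search exhaustively. One might hope for more, since many large classes admit fast risk minimization through dynamic programming, network flow, or other structure. We show that no structure of any kind makes a large class efficiently FPAC learnable.

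The difficulty is that we know nothing about the class except its size. If it realizes $m^k$ labelings of $m$ points, the Sauer–Shelah lemma supplies only about $k$ shattered points, and these can be searched in $2^k$ steps. To approach $m^k$, we consider *linear combinations* of labels, and show that their values fill a grid almost as large as the class. We then need a nonconvex problem on this grid, although malfare is convex. We obtain one from the identity $h(x)^2=1$: on deterministic classifiers, a power mean of risks can imitate a *concave* quadratic while also enforcing linear constraints.

### 1.1 Related Work

If the learner may output a *lottery* over classifiers, group objectives reduce to ordinary learning (Chen et al., 2017; Alabi et al., 2018; Diana et al., 2021). For the worst-group objective, the sample complexity of lotteries is known up to lower-order factors (Haghtalab et al., 2022; Zhang et al., 2024; Peng, 2024). FPAC learning instead requires a single deterministic classifier.

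The closest work is that of Larsen, Montasser and Zhivotovskiy (2024). They prove that deterministic worst-group learning takes time superpolynomial in the minimum of the VC dimension, $g$, and $1/\varepsilon$, provided that NP ⊄ BPP and shattered sets can be found efficiently. The bare separation of efficient PAC and FPAC learning thus follows from their work. It leaves open which classes are efficiently learnable, and says nothing about a fixed number of groups. They also derandomize lotteries when all groups share one conditional label distribution. Our Theorem 5.2 removes that assumption for fixed $g$. It uses their division into heavy and light points, hash-based rounding as in Cotter et al. (2019), and a dynamic program in the spirit of Papadimitriou and Yannakakis (2000).

Our lower bound also has technical precedents. Papadimitriou et al. (2008) use the Sauer–Shelah lemma to embed hard problems in arbitrary large families. Ajtai (1998) and Micciancio (2001) map large families onto a Boolean cube with random integer matrices. Encoding cliques by points in convex position, or by sums of squares, appears in Knauer et al. (2015) and Abboud et al. (2014).

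### 1.2 Contributions

1. In Section 3, we embed clique search in fair learning over *any* hypothesis class, with an arbitrarily small loss in the exponent (Theorem 3.3).
2. In Section 4, we characterize the efficiently FPAC-learnable classes (Theorem 4.1). We also show that improving the exponent of exhaustive search for even one large class would improve it for hypergraph cliques (Corollary 4.4).
3. In Section 5, we fix the number of groups. We determine the optimal worst-case approximation ratio of proper learners (Theorem 5.1), and prove that improper fair learning is polynomially equivalent to improper agnostic learning (Theorem 5.2).

The longer proofs are collected in the appendix.

## 2 Efficient Fair Learning and the Growth Function

Let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ be classes of maps from bit strings to $\{\pm1\}$. At index $d$, examples lie in the set $\mathcal X_d$ of strings of length at most some fixed polynomial in $d$. Members of $\mathcal H_d$ have names of length $\mathrm{poly}(d)$, which can be recognized and evaluated in polynomial time. In particular, $\ln|\mathcal H_d|\le\mathrm{poly}(d)$, so polynomially many samples always suffice.

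Given group distributions $\mathcal D_1,\dots,\mathcal D_g$ over $\mathcal X_d\times\{\pm1\}$, a probability vector $w$, and $p\ge1$, define
$$
R_i(h)=\Pr_{(x,y)\sim\mathcal D_i}[h(x)\ne y],\qquad M_p(h)=\Bigl(\sum_{i=1}^g w_iR_i(h)^p\Bigr)^{1/p}.
$$
The malfare $M_p$ is monotone in the risks and $1$-Lipschitz in their supremum norm. We write $M_\infty$ for the maximum risk.

**Definition 2.1 (Efficient FPAC Learnability; Cousins, 2021).** A *fair learner* receives $d,g,w,p,\varepsilon,\delta$ and sampling access to each group. With probability at least $1-\delta$, it returns a deterministic classifier $\hat h$ such that
$$
M_p(\hat h)\le\min_{h\in\mathcal H_d}M_p(h)+\varepsilon .
$$
It is *proper* if it returns the name of a member of $\mathcal H_d$. An *improper* learner has no such restriction, but its time bound also applies to evaluating $\hat h$.

We write $\mathcal H\in\mathrm{FPAC}_{\mathrm{Poly}}$ if some proper fair learner runs in time polynomial in $d,g,1/\varepsilon,1/\delta$ and the bit length of $(w,p)$. Restricting to $g=1$ defines $\mathrm{PAC}_{\mathrm{Poly}}$. Further assuming that some hypothesis has zero risk defines $\mathrm{PAC}^{\mathrm{Rlz}}_{\mathrm{Poly}}$.

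**Definition 2.2 (Polynomial Growth).** For $\mathbf x\in\mathcal X_d^m$, with repeated points allowed, let
$$
\mathcal H_d(\mathbf x)=\{(h(x_1),\dots,h(x_m)):h\in\mathcal H_d\}.
$$
We say $\mathcal H$ has *polynomial growth* if there is a constant $C$ such that $|\mathcal H_d(\mathbf x)|\le(2dm)^C$ for all $d$, $m$, and $\mathbf x$.

Our characterization rests on the following form of the conjecture FPT ≠ W[1] (Downey and Fellows, 1995).

**Hypothesis 2.3 (Clique Hypothesis).** For every $C$ there is a $k$ such that, for all sufficiently large $n$, no Boolean circuit of size $n^C$ decides whether an $n$-vertex graph has a $k$-clique.

We use circuits, and all large $n$, because $\mathcal H$ is arbitrary. The samples that witness its growth may be hard to find, and may exist only at rare indices. We do not use the Exponential Time Hypothesis, a refutation of which was recently announced (OpenAI, 2026). See Molter (2026) for other lower bounds based on FPT ≠ W[1].

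## 3 Embedding Search Problems in Hypothesis Classes

The results of this section are unconditional. The *norm* of a polynomial means the sum of the absolute values of its coefficients.

### 3.1 A Linear Analog of the Sauer–Shelah Lemma

**Lemma 3.1 (Grid Covering).** Suppose $F\subseteq\{\pm1\}^m$ and $|F|\ge(mt)^r$, for integers $r\ge1$ and $t\ge2$. Then there are $2^{7r}r\lceil\log_2t\rceil$ integer affine maps $\pi:\mathbb Z^m\to\mathbb Z^r$, with every coordinate of norm at most $13mt$, such that the sets $\pi(F)$ together cover $\{0,\dots,t-1\}^r$.

For $t=m^a$, a family of size $(mt)^r$ thus yields a grid of $|F|^{a/(a+1)}$ points. It is essential that the number of maps is $2^{O(r)}\log t$. A simpler hashing argument gives $m^{O(r)}$ maps, which is too many for a parameterized reduction. The proof avoids this loss by first passing to a Hamming ball in which $F$ is well spread at every scale.

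### 3.2 Quadratic Programming with Power Means

Fix $\mathbf x\in\mathcal X_d^m$, and identify each classifier with its vector $f\in\{\pm1\}^m$ of values on $\mathbf x$. Every linear form $\ell(f)=\sum_j\ell_jf_j$ of norm at most $1$ defines a group $\mathcal D[\ell]$. This group outputs $(x_j,-\operatorname{sgn}\ell_j)$ with probability $|\ell_j|$. With the remaining probability, it outputs $x_1$ with a uniformly random label. Its risk is
$$
R(f)=\tfrac12\bigl(1+\ell(f)\bigr).\tag{1}
$$

Let $B\ge4$ be a power of two. A *$B$-system* consists of fewer than $B$ affine polynomials $c_e$ and one quadratic polynomial $Q$, all with integer coefficients and norm at most $B/4$. A vector $f\in\{\pm1\}^m$ *solves* the system if
$$
f_1=1,\qquad c_e(f)\le0\ \text{ for all }e,\qquad Q(f)\le0 .
$$
We do not require $Q$ to be convex.

**Lemma 3.2 (Malfare Simulates Quadratic Systems).** From a $B$-system, one can construct in time $\mathrm{poly}(B,m)$ at most $3B$ groups of the form $\mathcal D[\ell]$ with the following property. Take uniform weights, $p=16B^2$, and $\varepsilon=2^{-13}B^{-3}$. If $h$ solves the system, then so does every $f\in\{\pm1\}^m$ with $M_p(f)\le M_p(h)+\varepsilon$.

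The conclusion holds on the whole cube, which is why our lower bound applies to improper learners.

### 3.3 Embedding Cliques

A $k$-clique in a $\nu$-uniform hypergraph is a set of $k$ vertices all of whose $\nu$-subsets are edges. Graphs are the case $\nu=2$.

**Theorem 3.3 (Clique Embedding).** Fix integers $a\ge1$ and $\nu\ge2$. Suppose $k\ge\nu$, $m\ge\max(2,d)$, and $\mathbf x\in\mathcal X_d^m$ satisfies
$$
|\mathcal H_d(\mathbf x)|\ge 2m^{(a+1)(a+3)k}.
$$
Then $k$-clique in $\nu$-uniform hypergraphs on $n=m^{a^2}$ vertices can be decided, with one-sided error $1/3$, using

1. time and advice $2^{O(k)}m^{O(1)}$, where the advice does not depend on the hypergraph; and
2. $2^{O(k)}\log m$ calls to any fair learner for $\mathcal H_d$, proper or improper.

Each call uses uniform weights, distributions supported on $\mathbf x$, and $g,p,1/\varepsilon\le m^{O(1)}$. Its output is evaluated only on $\mathbf x$. The implied constants do not depend on $k$.

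*Proof.* Let $t=m^a$ and $r=(a+3)k$. After exchanging the two labels if necessary, the set $F=\{f\in\mathcal H_d(\mathbf x):f_1=1\}$ has at least $(mt)^r$ members. The advice consists of this exchange bit, the sample $\mathbf x$, and the maps of Lemma 3.1. Identify the vertices with $V=\{0,\dots,t-1\}^a$.

Fix one map $\pi$. Split $\pi(f)$ into $k$ blocks $(\alpha_j,b_{j0},b_{j1},b_{j2})$, where $\alpha_j\in\mathbb Z^a$, and put $\beta_j=b_{j0}+tb_{j1}+t^2b_{j2}$. For $v\in V$, define
$$
T_{j,v}=\beta_j-2\langle v,\alpha_j\rangle+\|v\|^2=\|\alpha_j-v\|^2+\bigl(\beta_j-\|\alpha_j\|^2\bigr).
$$
The first expression shows that $T_{j,v}$ is affine in $f$. Impose the following constraints.

- **(a)** Every coordinate of every $\alpha_j$ lies in $[0,t-1]$.
- **(b)** $T_{j,v}\ge0$ for all $j$ and all $v\in V$.
- **(c)** $\sum_{j\in J}T_{j,v_j}\ge1$ for every $\nu$-set $J\subseteq\{1,\dots,k\}$ and every tuple $(v_j)_{j\in J}$ that does not form an edge, including tuples with repetitions.
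- **(d)** $\sum_j(\beta_j-\|\alpha_j\|^2)\le0$.

Since $|\mathcal H_d(\mathbf x)|\le2^m$, we have $k\le m$. These constraints therefore form a $B$-system with $B=m^{O(1)}$.

Suppose $f$ solves this system. By (a) and integrality, each $\alpha_j$ is a vertex. Taking $v=\alpha_j$ in (b) gives $\beta_j\ge\|\alpha_j\|^2$, and (d) then forces equality for every $j$. Hence $T_{j,v}=\|\alpha_j-v\|^2$. If some $(\alpha_j)_{j\in J}$ did not form an edge, its constraint in (c) would read $0\ge1$. Thus $\alpha_1,\dots,\alpha_k$ form a clique.

Conversely, suppose $v_1,\dots,v_k$ form a clique. Since $\|v_j\|^2<at^2\le t^3$, each squared norm can be written with three base-$t$ digits. The vertices and these digits make up a point of $\{0,\dots,t-1\}^r$. This point equals $\pi(h)$ for one of the maps $\pi$ and some $h\in F$, and $h$ solves the system for that map.

For each map, we run the learner with $\delta=1/3$ on the groups of Lemma 3.2, and accept if its output solves the system. We never accept when there is no clique. When there is one, Lemma 3.2 shows that we accept with probability at least $2/3$. ∎

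## 4 Characterizing Efficient Fair Learnability

### 4.1 The Equivalence of Fair Learning and Enumeration

**Theorem 4.1 (Characterization of Efficient FPAC Learning).** Assume the Clique Hypothesis. For every class sequence $\mathcal H$, the following are equivalent.

1. $\mathcal H\in\mathrm{FPAC}_{\mathrm{Poly}}$.
2. $\mathcal H\in\mathrm{PAC}^{\mathrm{Rlz}}_{\mathrm{Poly}}$, and for uniform weights and $\delta=1/3$, some improper fair learner for $\mathcal H$ runs in time $\mathrm{poly}(d,g,p,1/\varepsilon)$.
3. $\mathcal H\in\mathrm{PAC}^{\mathrm{Rlz}}_{\mathrm{Poly}}$, and $\mathcal H$ has polynomial growth.
4. Given $\mathbf x\in\mathcal X_d^m$, one can list in time $\mathrm{poly}(d,m,\log\frac1\delta)$ members of $\mathcal H_d$ that, with probability at least $1-\delta$, realize all of $\mathcal H_d(\mathbf x)$.

In particular, a class in $\mathrm{PAC}_{\mathrm{Poly}}$ belongs to $\mathrm{FPAC}_{\mathrm{Poly}}$ if and only if it has polynomial growth.

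*Proof.* The implication 1 ⇒ 2 is immediate from the definitions.

For 2 ⇒ 3, suppose that the growth is not polynomial. Take $a=1$, $\nu=2$, and $c=(a+1)(a+3)$, and fix $k\ge2$. There are samples $\mathbf x\in\mathcal X_d^{m_0}$ for which $N=|\mathcal H_d(\mathbf x)|$ is arbitrarily large and $N\ge2(2dm_0)^{ck}$. By repeating points, extend such a sample to length
$$
m=\bigl\lfloor(N/2)^{1/(ck)}\bigr\rfloor\ge2dm_0,\qquad\text{so that}\qquad 2m^{ck}\le N\le2(2m)^{ck}.\tag{2}
$$
Theorem 3.3 now gives a randomized algorithm with advice for $k$-clique on $m$ vertices, running in time $2^{O(k)}m^{O(1)}$.

Repeating this algorithm $O(m^2)$ times makes its error smaller than the reciprocal of the number of graphs. Some fixed choice of random bits then works for all graphs. We obtain circuits of size $2^{O(k)}m^C$, with $C$ independent of $k$. For every $k$, this is at most $m^{C+1}$ for infinitely many $m$, contradicting the Clique Hypothesis.

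For 3 ⇒ 4, we first use the realizable learner to find consistent hypotheses, as in Pitt and Valiant (1988). Given at most $m$ labeled points, run it on their uniform distribution with $\varepsilon=1/(2m)$ and failure probability $1/2$, stopping at its time bound. Keep its output only if it names a consistent member of $\mathcal H_d$.

We now enumerate the realizable labelings of $x_1,\dots,x_j$ for $j=1,\dots,m$, by testing both extensions of each labeling found at the previous step. This requires at most $2m|\mathcal H_d(\mathbf x)|\le m2^{m+1}$ tests. If each is repeated $O(m+\log\frac1\delta)$ times, all succeed with probability at least $1-\delta$. The total time is $|\mathcal H_d(\mathbf x)|\cdot\mathrm{poly}(d,m,\log\frac1\delta)$.

For 4 ⇒ 1, draw $O(\varepsilon^{-2}\ln(2g|\mathcal H_d|/\delta))$ examples from each group. With probability at least $1-\delta/2$, all empirical risks are then accurate to within $\varepsilon/3$. List the hypotheses on the combined sample, and return one whose empirical malfare is within $\varepsilon/3$ of the least. The Lipschitz property of $M_p$ completes the proof. ∎

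**Observation 4.2 (Covering Is Necessary).** Cousins (2021) obtains efficient FPAC learners from empirical $\ell_2$ covers that have polynomial size and can be enumerated efficiently. Theorem 4.1 supplies the converse, with randomized enumeration. Thin the list in item 4 to a maximal family whose members pairwise disagree on more than a $\gamma^2$ fraction of the sample. This family is a $\gamma$-cover. If it has $P\ge2$ members, then $\lceil2\gamma^{-2}\ln P\rceil$ random sample points distinguish them all with positive probability. Polynomial growth therefore forces $P\le\mathrm{poly}(d,1/\gamma)$.

**Example 4.3 (Unions of Intervals).** Let $\mathcal H_d$ consist of unions of at most $k(d)$ intervals in $\{1,\dots,2^d\}$, where $k(d)\le\sqrt d$ is nondecreasing and efficiently computable. Dynamic programming places $\mathcal H$ in $\mathrm{PAC}_{\mathrm{Poly}}$. On $d$ points it has at least $\binom dk\ge d^{k/2}$ labelings. Under the Clique Hypothesis, it is therefore efficiently FPAC learnable only when $k$ is bounded. Even $k(d)=\log^*d$ is too large, although all labelings of any shattered set can then be searched in far fewer than $d$ steps.

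### 4.2 The Exponent of Exhaustive Search

Say that a fair learner has *exponent* $\theta$ if, for $\delta=1/3$, it runs in time $N^\theta\,\mathrm{poly}(d,m,g,p,1/\varepsilon)$ whenever the groups are supported on $m$ points on which $\mathcal H_d$ has $N$ labelings. The proof above gives exponent $1$ for every class in $\mathrm{PAC}^{\mathrm{Rlz}}_{\mathrm{Poly}}$. Any improvement transfers, unconditionally, to the $n^k$ exhaustive search for hypergraph cliques.

**Corollary 4.4 (Transfer of Exponents).** Suppose that some class without polynomial growth has a fair learner, proper or improper, of exponent $\theta\ge0$. Let $\theta'>\theta$ and $\nu\ge2$. Then for every sufficiently large $k$, the $k$-clique problem in $\nu$-uniform hypergraphs has circuits of size $n^{\theta'k}$ for infinitely many $n$.

*Proof.* Choose $a$ so large that $c=(a+1)(a+3)$ satisfies $\theta c<\theta'a^2$. For fixed $k$, take the samples in (2) and apply Theorem 3.3. Remove the randomness by $O(n^\nu)$ repetitions. A time-$T$ computation has circuits of size $O(T\log T)$ (Pippenger and Fischer, 1979), so the resulting circuits have size $O_k(m^{\theta ck+C})$, with $C$ independent of $k$. Since $n=m^{a^2}$, the claim follows. ∎

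## 5 Fair Learning with Few Groups

The preceding lower bound uses many groups, whereas applications often have only a few. Theorem 4.1 shows that improper learning does not help for classes in $\mathrm{PAC}_{\mathrm{Poly}}$ when $g$ is unbounded. For fixed $g$, it does.

### 5.1 Proper Learning

Take uniform weights. A learner has *ratio* $\alpha$ if it guarantees $M_p(\hat h)\le\alpha\min_{h\in\mathcal H_d}M_p(h)+\varepsilon$. Since
$$
M_1\le M_p\le g^{1-1/p}M_1,
$$
ordinary agnostic learning on the uniform mixture of the groups has ratio $g^{1-1/p}$. For $p=\infty$, this is a standard observation in robust optimization (Aissi et al., 2009). In general, it cannot be improved.

**Theorem 5.1 (Pooling Is Optimal for Proper Learners).** There is a class sequence $\mathcal H\in\mathrm{PAC}_{\mathrm{Poly}}$, with exact polynomial-time empirical risk minimization, for which the following holds. Unless NP = RP, for no fixed $g\ge2$, $p\in(1,\infty]$, and $1\le\alpha<g^{1-1/p}$ does $\mathcal H$ have a polynomial-time proper learner of ratio $\alpha$. This holds for a constant $\varepsilon$ depending only on $g,p,\alpha$.

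The construction hides the fair classifiers in an error-correcting code. If a codeword beats all the unfair classifiers on a *single* distribution, then that distribution reveals enough to decode it. The group distributions reveal nothing, since all codewords have the same risks.

### 5.2 Improper Learning

**Theorem 5.2 (Equivalence for Fixed Group Count).** Suppose $\mathcal H$ has a polynomial-time agnostic learner, proper or improper. Then it has an improper fair learner, for all weights and all $p\in[1,\infty]$, that outputs a deterministic classifier in time
$$
\mathrm{poly}(d,1/\delta)\cdot(2g/\varepsilon)^{O(g)},
$$
up to a polynomial in the bit length of $(w,p)$. Under the Clique Hypothesis, this cannot be improved in general to $G(g)\,\mathrm{poly}(d,1/\varepsilon,1/\delta)$ for any function $G$, even for $p=2$.

## 6 Conclusion

The table records when a class in $\mathrm{PAC}_{\mathrm{Poly}}$ has an efficient fair learner, under the stated complexity assumptions.

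| Output | Fixed $g$ | Unbounded $g$ |
|---|---|---|
| A member of the class | Not always, even for $g=2$ | Exactly when growth is polynomial |
| Any deterministic classifier | Always | Exactly when growth is polynomial |

Several questions remain. Our embedding uses conflicting labels, inverse-polynomial accuracy, and a finite $p$ that grows polynomially, all of which the FPAC definition permits. We do not know whether the same characterization holds for a single fixed $p>1$, or for $p=\infty$ alone. It would also be valuable to have a characterization for real-valued losses, where convexity makes some very large classes tractable.

## A Deferred Proofs

### A.1 The Embedding Lemmas

**Proof of Lemma 3.1.** *Choosing a scale.* Let $\mathcal B(h,s)$ be the Hamming ball of radius $s$ about $h$. Choose $h_0\in F$ and $\rho\in\{1,\dots,m\}$ to maximize $|F\cap\mathcal B(h_0,\rho)|/\rho^r$, and put $E=F\cap\mathcal B(h_0,\rho)$. Comparison with radius $m$ gives
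$$
|E|\ge|F|(\rho/m)^r\ge(\rho t)^r .
$$
Let $s$ be the distance between two independent uniform members of $E$. By maximality, $\Pr[1\le s\le x]\le(x/\rho)^r$ for all $x>0$. Consequently,
$$
\mathbb E\bigl[(\rho/s)^{r/2}\mathbf 1_{s\ge1}\bigr]\le1+\int_1^\infty y^{-2}\,dy=2.\tag{3}
$$

*Counting collisions.* Let $A$ be an $r\times m$ matrix with independent entries $\sigma(tb+c)$, where $\sigma\in\{\pm1\}$, $b\in\{0,1\}$, and $c\in\{0,\dots,t-1\}$ are independent and uniform. The entries have mean zero and magnitude below $2t$.

Consider $h,h'$ at distance $s\ge1$, and condition on the signs in one row. For this row to annihilate $h-h'$, a signed sum of $s$ of the $c$'s must vanish modulo $t$. This has probability $1/t$. Given the $c$'s, a signed sum of $s$ of the $b$'s must then take one prescribed value. This has probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le s^{-1/2}$. The rows are independent, so
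$$
\Pr[Ah=Ah']\le(t\sqrt s)^{-r}.
$$
Let $Y$ count the ordered pairs in $E^2$ with $Ah=Ah'$. By (3),
$$
\mathbb EY\le|E|+2|E|^2(t\sqrt\rho)^{-r}\le3|E|^2(t\sqrt\rho)^{-r}.
$$

*Counting images.* For $h\in E$, each coordinate of $A(h-h_0)$ has mean zero and variance at most $16\rho t^2$. By Chebyshev's inequality, $A(h-h_0)$ lies in the box $[-8t\sqrt\rho,8t\sqrt\rho]^r$ with probability at least $(3/4)^r$.

Let $X$ count the members of $E$ for which this happens, and let $Z$ count their distinct images. Cauchy–Schwarz gives $X^2\le YZ$, and a second application gives $(\mathbb EX)^2\le\mathbb EY\cdot\mathbb EZ$. Therefore
$$
\mathbb EZ\ge\tfrac13\bigl(\tfrac9{16}t\sqrt\rho\bigr)^r .
$$

*Covering the grid.* Draw $u$ uniformly from the integer points of $[-9t\sqrt\rho,9t\sqrt\rho]^r$, of which there are at most $(19t\sqrt\rho)^r$. Set
$$
\pi(f)=A(f-h_0)-u.
$$
Each coordinate has norm at most $4mt+9t\sqrt m\le13mt$.

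Fix $z\in\{0,\dots,t-1\}^r$. Each of the $Z$ images $y$ gives a distinct admissible shift $u=y-z$ for which $z\in\pi(F)$. Hence
$$
\Pr[z\in\pi(F)]\ge\tfrac13(9/304)^r\ge2^{-7r}.
$$
With $2^{7r}r\lceil\log_2t\rceil$ independent maps, $z$ is missed with probability at most $e^{-r\log_2t}<t^{-r}$. A union bound shows that some choice of maps misses no grid point. ∎

**Proof of Lemma 3.2.** Multiply lower-degree terms by powers of $f_1$, so that each $c_e$ becomes a linear form and $Q$ becomes a quadratic form. This changes nothing when $f_1=1$.

Define $\ell_0=-f_1$ and $\ell_e=2c_e-f_1$. These are at most $B$ integer forms, each of norm at most $B$. A solution makes all of them at most $-1$. Conversely, if all are at most $0$, then $f_1=1$ and, by integrality, every $c_e(f)\le0$. We create the group $\mathcal D[\ell_e/B]$ for each form, including $\ell_0$.

Write $Q$ as a sum of $K$ terms $\sigma f_if_j$ with $\sigma=\pm1$, allowing repeated terms and $i=j$. After adding $f_1^2-f_1^2$, we have $2\le K\le B$. For each term, create the two groups $\mathcal D[\pm(f_i+\sigma f_j)/(2p)]$. There are now $g\le3B$ groups, and all their probabilities are dyadic.

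Define
$$
\lambda=\frac{(1+1/p)^p+(1-1/p)^p-2}{2}=\sum_{i\ge1}\binom p{2i}p^{-2i}\in\bigl[\tfrac14,1\bigr].
$$
By (1), the values of $(2R)^p$ on the two groups of a term sum to $2+2\lambda$ if $\sigma f_if_j=1$, and to $2$ otherwise. We therefore have the exact identity
$$
\Phi(f):=\sum_{i=1}^g(2R_i(f))^p=(2+\lambda)K+\lambda Q(f)+\sum_e\bigl(1+\ell_e(f)/B\bigr)^p.\tag{4}
$$

For the solution $h$, the last sum is at most $Be^{-16B}<1/16$. Thus
$$
\Phi(h)\le\Phi_0:=(2+\lambda)K+\tfrac1{16},\qquad 1\le\Phi_0\le4B .
$$
Now suppose $M_p(f)\le M_p(h)+\varepsilon$. Since $M_p=\frac12(\Phi/g)^{1/p}$ and $g^{1/p}\le2$, we have $\Phi(f)^{1/p}\le\Phi_0^{1/p}(1+4\varepsilon)$. As $4p\varepsilon=2^{-7}/B$, it follows that
$$
\Phi(f)\le\Phi_0e^{4p\varepsilon}\le\Phi_0\bigl(1+2^{-6}/B\bigr)\le(2+\lambda)K+\tfrac18\le4B .
$$
If some $\ell_e(f)\ge1$, its group alone would contribute at least $1+p/B>16B$ to $\Phi(f)$. Hence all $\ell_e(f)\le0$. Dropping the last sum in (4) also gives $\lambda Q(f)\le1/8$, so the integer $Q(f)$ is at most $0$. Thus $f$ solves the system. ∎

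### A.2 Proper Learning with Few Groups

We use the following theorem of Guruswami and Sudan (1999). Given $L$ distinct points of $\mathbb F^2$, whose first coordinates may repeat, one can list in time $\mathrm{poly}(L,n,|\mathbb F|)$ all polynomials of degree at most $n$ that pass through more than $\sqrt{nL}$ of them.

**Proof of Theorem 5.1.** *The class.* A *block* is a triple $\kappa=(\varphi,g,\rho)$, where $\varphi$ is a 3-CNF formula on $n$ variables, $g\ge2$, and $\rho<1$ is a power of $1/2$. Put $\gamma=\rho/g$, and let $b$ be the least integer with $2^b>16gn/\gamma^4$. Identify $\mathbb F=\mathbb F_{2^b}$ with $\{0,1\}^b$, and let $I=\mathbb F\times\mathbb Z_g^b\times\mathbb Z_g$. Note that $\rho|I|$ is an integer.

For $z\in\{0,1\}^n$, let $P_z$ be the polynomial over $\mathbb F$ with coefficient vector $z$. Define its codeword in $\mathbb Z_g^I$ by
$$
\mathrm{Enc}(z)_{(\xi,y,y_0)}=y_0+\langle y,P_z(\xi)\rangle \bmod g .
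$$
Because of $y_0$, each symbol occupies exactly a $1/g$ fraction of every codeword. Call a word *nearly constant* if it differs from a constant word in at most $\rho|I|$ positions. Call it *admissible* if it is nearly constant or encodes a satisfying assignment of $\varphi$.

Let $h_0$ be positive exactly on the strings that encode triples $(\kappa,j,0)$. Given a block $\kappa$ and a word $c$, define $h_{\kappa,c}$ on $\{\kappa\}\times I\times\mathbb Z_g$ by
$$
h_{\kappa,c}(\kappa,j,l)=+1\iff c_j=l,
$$
and let it agree with $h_0$ elsewhere. The class $\mathcal H_d$ consists of $h_0$ and all $h_{\kappa,c}$ with $c$ admissible and $|I|+|\kappa|\le d$. The name of a codeword hypothesis includes its assignment, so names can be checked efficiently.

*Risk minimization.* It suffices to optimize separately over each block that meets the sample, and compare the results with $h_0$. Within a block, the number of errors is a constant plus a cost $\sum_{j\in I}e_j(c_j)$, where we normalize $\min_le_j(l)=0$.

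The best nearly constant word is easy to find. For each constant $l$, replace it by an optimal symbol at the $\rho|I|$ positions with largest $e_j(l)$. It remains to list all codewords that do strictly better.

Let $T$ consist of the $\rho|I|$ positions with largest $\max_le_j(l)$, and let $\tau$ be the least of these maxima. If $\tau=0$, a nearly constant word has cost zero, and we are done. Otherwise, put $u_j(l)=\min(e_j(l)/\tau,1)$, and let $\bar u_j$ be its average over $l$. Then $e_j=\tau u_j$ outside $T$, and $\bar u_j\ge1/g$ on $T$. Averaging over the $g$ words that are optimal on $T$ and constant elsewhere, we find a nearly constant word of cost at most
$$
\tau\sum_{j\notin T}\bar u_j\le\tau\Bigl(\sum_{j\in I}\bar u_j-\gamma|I|\Bigr).
$$
Every word $c$ costs at least $\tau\sum_ju_j(c_j)$. Hence any better codeword $\mathrm{Enc}(z)$ satisfies $\mathbb E_\xi\,\Delta(\xi,P_z(\xi))>\gamma$, where
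$$
\Delta(\xi,s)=\mathbb E_{y,y_0}\bigl[\bar u_{(\xi,y,y_0)}-u_{(\xi,y,y_0)}(y_0+\langle y,s\rangle)\bigr]\le1 .
$$
Call $(\xi,s)\in\mathbb F^2$ *marked* if $\Delta(\xi,s)\ge\gamma/2$. The polynomial of a better codeword passes through at least $\gamma2^b/2$ marked points.

To count the marked points, take $(y,y_0,l)$ uniform and define
$$
\psi_s=g\,\mathbf 1[l=y_0+\langle y,s\rangle]-1 .
$$
For $s\ne s'$, the vector $s-s'$ has an entry $\pm1$, so $\langle y,s-s'\rangle$ is uniform on $\mathbb Z_g$. The functions $\psi_s$ are thus orthogonal, and each has squared norm $g-1$. Moreover, $\Delta(\xi,s)=-\mathbb E[u_{(\xi,y,y_0)}(l)\,\psi_s]$. Bessel's inequality gives $\sum_s\Delta(\xi,s)^2\le g$ for each $\xi$.

There are therefore $L\le4g2^b/\gamma^2$ marked points, and our choice of $b$ gives $\sqrt{nL}<\gamma2^b/2$. The Guruswami–Sudan algorithm produces a list containing every better codeword. We retain those that encode satisfying assignments and compare their costs. This is exact empirical risk minimization in polynomial time, so $\mathcal H\in\mathrm{PAC}_{\mathrm{Poly}}$.

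*Hardness.* Given $g,p,\alpha$, choose constants $\rho$ and $\varepsilon>0$ such that
$$
\alpha/g+\varepsilon<(1-\rho)g^{-1/p}.
$$
For an input formula $\varphi$, take $\kappa=(\varphi,g,\rho)$ and $d=|I|+|\kappa|$, which is polynomial in $|\varphi|$. For $l\in\mathbb Z_g$, let group $l$ be uniform on $\{\kappa\}\times I\times\{l\}$, with label $-1$. The risk of $h_{\kappa,c}$ on this group is the frequency of $l$ in $c$.

A codeword hypothesis of this block has malfare $1/g$. Every other member of $\mathcal H_d$ has risk at least $1-\rho$ on some group, and hence malfare at least $(1-\rho)g^{-1/p}$. We run the learner and accept if the malfare of its output is below this threshold. We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least $2/3$. Thus NP = RP. ∎

### A.3 Improper Learning with Few Groups

**Proof of Theorem 5.2.** Assume $\varepsilon\le1$. Let $h^*$ minimize malfare over $\mathcal H_d$, and put $\zeta=\varepsilon/12$ and $\tau=\zeta^2/(20g)$. We first construct a list that, with probability at least $3/4$, contains a classifier whose risk on every group is at most $R_i(h^*)+9\zeta$. Each of the following five steps is allowed failure probability $1/20$.

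*Step 1: find the heavy points.* Draw $\lceil\tau^{-1}\ln(20g/\tau)\rceil$ examples from each group, and let $S$ be the set of observed points. By a union bound, $S$ contains every point that has mass at least $\tau$ in some group. Split each risk as $R_i=R_i^{\mathrm{in}}+R_i^{\mathrm{out}}$, according to whether the error occurs in $S$.

*Step 2: label the heavy points.* Draw $m_1=O((|S|+\ln 2g)/\zeta^2)$ fresh examples per group. These estimate $R_i^{\mathrm{in}}$ to within $\zeta$ for all $2^{|S|}$ labelings of $S$. The empirical error counts of a labeling form a vector in $\{0,\dots,m_1\}^g$, and this vector is a sum over the points of $S$. Dynamic programming therefore finds one labeling for every attainable vector. The labeling with the same vector as $h^*$ has inner risks at most $R_i^{\mathrm{in}}(h^*)+2\zeta$.

*Step 3: learn on the light points.* Let $W$ be a $\zeta$-net of the probability simplex in $\ell_1$, of size $(2g/\varepsilon)^{O(g)}$. For each $v\in W$, run the agnostic learner with accuracy $\zeta$ on $\sum_iv_i\mathcal D_i$, replacing the labels of points in $S$ by fair coins. All classifiers then have the same error on $S$, so the output $f_v$ satisfies
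$$
\langle v,R^{\mathrm{out}}(f_v)-R^{\mathrm{out}}(h^*)\rangle\le\zeta .
$$
For every vector in the simplex, some $f_v$ thus satisfies the corresponding inequality with $2\zeta$. By the minimax theorem, some distribution $\mu^*$ on $W$ has
$$
\mathbb E_{v\sim\mu^*}R_i^{\mathrm{out}}(f_v)\le R_i^{\mathrm{out}}(h^*)+2\zeta\quad\text{for all }i .
$$

*Step 4: list the mixtures.* Estimate every $R_i^{\mathrm{out}}(f_v)$ to within $\zeta$ from fresh samples. For each target $y\in(\zeta\mathbb Z\cap[0,2])^g$, use linear programming to seek a distribution $\mu$ on $W$ whose estimated outer risks are at most $y$. Consider the target obtained by rounding each $R_i^{\mathrm{out}}(h^*)+3\zeta$ upward. Its program is feasible, as witnessed by $\mu^*$. Any solution has true outer risks at most $R_i^{\mathrm{out}}(h^*)+5\zeta$.

*Step 5: round the mixtures.* For each $\mu$ found, draw a pairwise independent hash function $\chi:\mathcal X_d\to W$ whose values have distribution within $\zeta$ of $\mu$ in total variation. A random affine map on a sufficiently large binary field, followed by a partition of the field, provides such a function. Define the deterministic classifier $f(x)=f_{\chi(x)}(x)$.

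Its outer risk on group $i$ is a sum of pairwise independent terms, one for each $x\notin S$. The term for $x$ lies in $[0,\mathcal D_i(x)]$, so the variance is at most $\sum_{x\notin S}\mathcal D_i(x)^2\le\tau$. For the mixture singled out in Step 4, Chebyshev's inequality shows that all outer risks are at most $R_i^{\mathrm{out}}(h^*)+7\zeta$, except with probability $g\tau/\zeta^2=1/20$.

*Selection.* Combine each labeling of $S$ from Step 2 with each classifier from Step 5 outside $S$. This gives the required list, of size $(2g/\varepsilon)^{O(g)}$. Repeat the construction $O(\log(2/\delta))$ times, and estimate all listed risks to within $\zeta$ from fresh samples. Return a classifier whose empirical malfare is within $\zeta$ of the least. By monotonicity and the Lipschitz property, its malfare is at most $M_p(h^*)+12\zeta=M_p(h^*)+\varepsilon$ with probability at least $1-\delta$. Every step meets the stated time bound.

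*The lower bound.* Let $\mathcal H_d$ contain all labelings of $d$ fixed points, extended by $-1$ elsewhere. Pointwise majority vote minimizes empirical risk over this class.

Given a graph on $\{1,\dots,n\}$ and $k\ge3$, use one reference point, with label $f_0$. Use one further point for each pair of indices $j<j'$ in $\{1,\dots,k\}$ and each ordered edge $(v,v')$. Call a point $x$ *selected* if $f_x=f_0$. The linear form $f_x+f_0$ equals $2f_0$ if $x$ is selected, and $0$ otherwise. We impose two kinds of homogeneous linear equations.

- For each pair of indices, $\sum_x(f_x+f_0)=2f_0$, where $x$ ranges over the points of that pair. This says that exactly one edge is selected.
- For each index $j$, the sums $\sum_xv_j(x)(f_x+f_0)$ agree across the $k-1$ pairs containing $j$. Here $v_j(x)$ is the endpoint that $x$ assigns to $j$.

These give $O(k^2)$ integer forms $L_e$, of norm at most a power of two $B=O(n^3)$. They have a common zero on the cube if and only if the graph has a $k$-clique.

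Use the $g=O(k^2)$ groups $\mathcal D[\pm L_e/B]$, with uniform weights. By (1),
$$
(2M_2(f))^2=1+\frac2{gB^2}\sum_eL_e(f)^2 .
$$
Thus $M_2=\frac12$ at a common zero, and $M_2\ge\frac12+\frac1{3gB^2}$ elsewhere. A fair learner with $\varepsilon=1/(4gB^2)$ and $d\le k^2n^2$ therefore decides $k$-clique. If its time were $G(g)\,\mathrm{poly}(d,1/\varepsilon,1/\delta)$, fixing its random bits as in Theorem 4.1 would contradict the Clique Hypothesis. ∎
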